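# A short proof of sub-exponential time Sum-of-Squares lower bounds for Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse PCA and Tensor PCA are two variants of Principal Components Analysis in which efficient algorithms appear to need far more signal than is statistically necessary. Potechin and Rajendran proved that Sum-of-Squares (SoS) algorithms face this barrier even when given sub-exponential time. Their proof rests on a large theory of graph matrices and intersection terms. We give a short, self-contained proof of both of their lower bounds, over the whole range of parameters. We take the exact Cholesky factor of the moment matrix as a formal power series in the input, and then truncate it. A block matrix identity shows that most coefficients of this series vanish, and a second moment computation bounds the truncation error. No spectral estimate from random matrix theory is needed.

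## 1 Introduction

Principal Components Analysis (PCA) looks for the direction in which a dataset varies most. Sparse PCA requires this direction to have few nonzero coordinates. In its Wishart model [10], we see $m$ samples from $\mathcal N(0,I_d+\lambda uu^T)$, where $u$ is an unknown $k$-sparse unit vector. In Tensor PCA [18], we see an order $q$ tensor $\lambda u^{\otimes q}$ plus Gaussian noise, where $u\in\mathbb R^n$ is a unit vector.

The Sum-of-Squares hierarchy is a natural candidate for improving on spectral and thresholding algorithms for these problems. Potechin and Rajendran [16] showed that it does not: on pure noise, the relaxation reports a value as large as a planted spike would produce.

**Theorem 1.1** (informal). *If $m\ll\min(d,k^2)/\lambda^2$, then sub-exponential time SoS cannot certify the absence of a $k$-sparse spike of strength $\lambda$.*

**Theorem 1.2** (informal). *If $\lambda\ll n^{q/4}$, then sub-exponential time SoS cannot certify the absence of a rank one spike of strength $\lambda$ in a Gaussian tensor of order $q$.*

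The difficulty is to show that a random moment matrix is positive semidefinite. In [16], the matrix is expanded in graph matrices, and each of these is factored approximately along minimum vertex separators. The errors are factored again, recursively, and are controlled by norm bounds and an intersection tradeoff lemma. This raises a question.

*Can the same lower bounds be proved without this machinery?*

We show that they can. The formal statements are Theorems 3.1 and 3.2, and our contributions are as follows.

1. We replace the approximate factorization by an exact one. Graph matrices, their norm bounds, vertex separators and intersection terms all disappear.
2. We derive both lower bounds from one positivity theorem. Apart from the Markov and Chebyshev inequalities, the only probabilistic result we quote is a chi-squared tail bound.
3. Our solutions satisfy the constraints exactly by construction, and two side conditions in the Sparse PCA theorem of [16] become unnecessary.

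## 2 Sum-of-Squares algorithms

Consider maximizing a polynomial $p(x)$ subject to polynomial equations $p_1(x)=\dots=p_r(x)=0$.

**Definition 2.1** (Pseudo-expectation). A degree $D$ pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ such that $\tilde{\mathbb E}[1]=1$, $\tilde{\mathbb E}[fp_j]=0$ and $\tilde{\mathbb E}[f^2]\ge0$ whenever the argument has degree at most $D$.

**Definition 2.2** (SoS value). The degree $D$ SoS value is the supremum of $\tilde{\mathbb E}[p]$ over these functionals.

The value does not increase with $D$. "With high probability" means with probability $1-o(1)$ as the dimension grows.

## 3 Lower bounds for Principal Components Analysis

### 3.1 Sparse PCA

Given $v_1,\dots,v_m\in\mathbb R^d$, the program is

$$\text{maximize }\ \frac1k\sum_{\ell=1}^m\langle v_\ell,x\rangle^2\quad\text{subject to}\quad x_j^3=x_j\ \ (j\le d),\qquad\sum_jx_j^2=k .$$

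**Theorem 3.1.** *Fix $\varepsilon,A\in(0,1]$. Suppose that $d^A\le k\le d$, $m\le d^{1-\varepsilon}/\lambda^2$ and $m\le k^{2-\varepsilon}/\lambda^2$. Let $v_1,\dots,v_m$ be independent samples from $\mathcal N(0,I_d)$. With high probability, the SoS value at degree $d^{A\varepsilon/80}$ is at least $m+m\lambda$.*

The proof is in Appendix E. We make two remarks.

1. This implies [16, Theorem 3.1], which also assumes $k\le d^{1-A\varepsilon}$ and $\sqrt{\lambda/k}\le d^{-A\varepsilon}$.
2. The degree in [16] is written $d^{C\varepsilon}$. There, as here, $C$ is independent of $\varepsilon$ but is chosen in terms of $A$ (see their Corollary K.5 and Lemma K.13). This dependence is unavoidable. By averaging over $t$-element subsets of the support, degree $O(t)$ SoS certifies the bound $m+O(k\sqrt{(m\log d)/t})$ when $2\le t\le k$ and $t\log d\le m$ (compare [6]). Taking $m=k=d^A$ with $A$ small and $\lambda=k^{(1-\varepsilon)/2}$ forces $C\le A$.

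**Prior work.** Lower bounds at degrees 2 and 4 were proved in [13] and [15]. A polynomial degree lower bound for a Wigner version of the problem was stated in [8]. The Wishart model at polynomial degree is due to [16].

### 3.2 Tensor PCA

Given $Y\in\mathbb R^{[n]^q}$, the program is

$$\text{maximize }\ \langle Y,x^{\otimes q}\rangle\quad\text{subject to}\quad\sum_ix_i^2=1 .$$

**Theorem 3.2.** *Fix an integer $q\ge2$ and $\varepsilon\in(0,1/2]$. Let $Y$ have independent $\mathcal N(0,1)$ entries. With high probability, the SoS value at degree $n^{\varepsilon/(q+7)}$ is at least $n^{q/4-\varepsilon}$.*

This is [16, Theorem 3.2] with an explicit constant. The proof is in Appendix D.

**Prior work.** Degree 4 lower bounds appear in [9], and a polynomial degree bound for a $\pm1$ variant was stated in [8]. By [4], degree $D$ SoS certifies the upper bound $2^{O(q)}(n\operatorname{polylog}n)^{q/4}/D^{q/4-1/2}$. So the exponent of the degree in Theorem 3.2 has to be $O(\varepsilon/q)$.

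## 4 Related work

The closest work is [16], whose two PCA theorems we reprove. We use a different moment matrix, and we neither use nor reprove their general criterion on coefficient matrices. Their method extends the planted clique lower bound of Barak, Hopkins, Kelner, Kothari, Moitra and Potechin [3] and uses the norm bounds of [1]. Graph matrices also underlie lower bounds such as [5, 11]; see [17] for a recent account. We know of no earlier proof of either theorem that avoids them.

Several of our ingredients come from earlier work.

- Pseudo-calibration, and the plan of writing the moment matrix as a square plus an error, come from [3].
- Moment matrices indexed by parities go back to Grigoriev [7] and Schoenebeck [19].
- Barak, Chan and Kothari [2] and Kothari, Mori, O'Donnell and Witmer [12] proved positivity for sparse constraint satisfaction problems by showing that Gram–Schmidt orthogonalization is local. Lemma F.3 is a power series analogue of their idea.
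- The Hadamard encoding in Appendix E and the inclusion–exclusion step in Lemma F.4 are standard devices.

The new step is to apply locality to the Taylor coefficients of the Cholesky factor. This makes it usable on dense inputs.

## 5 Conclusion

Both lower bounds follow from counting the nonzero coefficients of one formal Cholesky factor. We have not optimized the powers of the degree that are lost in this count. It would be interesting to see whether a finer count gives the sharp tradeoff between degree and signal strength.

## A Overview and proof techniques

Our moment matrix is the part of degree at most $T$ of a matrix $M$ of polynomials in the input. The constant term of $M$ is the identity, so $M=LL^{\top}$ for a triangular matrix $L$ of formal power series. Truncating $L$ at degree $T$ gives an honest square, which differs from the moment matrix only in degrees above $T$. If the homogeneous parts of $L$ decay geometrically, this difference is exponentially small in $T$. We take $T$ to be the logarithm of the dimension of the matrix, so Frobenius norms suffice.

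To see where the decay comes from, consider Tensor PCA. Rows are indexed by subsets of $[n]$, ordered by size. Each input entry is a hyperedge, which acts on subsets by symmetric difference. Lemma F.3 says that a row of $L$ does not depend on hyperedges that can only make the set larger. As a result, $t$ hyperedges that matter to a row use at most $qt/2$ vertices outside it. There are about $n^{qt/2}$ such choices, rather than $n^{qt}$, and this gives the threshold $n^{q/4}$.

Appendix B defines the candidate solution, and Appendix C states the positivity theorem. Appendices D and E deduce the lower bounds. Appendix F proves positivity.

## B Pseudo-calibration

### B.1 A common model

There are $q\ge2$ types of *sites*. Type $\tau$ has $n_\tau$ sites and a parameter $b_\tau=2^{r_\tau}$, where $r_\tau\ge0$ is an integer. Put $d_\tau=n_\tau b_\tau$. We assume

$$b_\tau\le n_\tau,\qquad\text{that is,}\qquad b_\tau\le\sqrt{d_\tau}.$$

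A site $i$ of type $\tau$ carries the space $\Gamma_i=\mathbb F_2\times\mathbb F_2^{r_\tau}$. Let $\Gamma=\bigoplus_i\Gamma_i$.

- An *atom* at $i$ is one of the $b_\tau$ elements of $\Gamma_i$ with first coordinate 1. In particular, atoms are nonzero.
- An *edge* is a sum of $q$ atoms, one of each type. The set $\mathcal E\subseteq\Gamma$ of edges has size $N=\prod_\tau d_\tau$.
- A site of type $\tau$ has *weight* $\log d_\tau\ge0$. We write $w(X)$ for the total weight of a set $X$ of sites.
- The *support* of $S\in\Gamma$ is $\{i:S_i\ne0\}$, and its *height* is $h(S)=w(\operatorname{supp}S)$.

For $S,z\in\Gamma$, let $\chi_S(z)=(-1)^{S\cdot z}$. For $\alpha\in\mathbb N^{\mathcal E}$, let $|\alpha|=\sum_e\alpha_e$ and $\partial\alpha=\sum_e\alpha_ee\in\Gamma$. We identify sets of edges with their indicator vectors.

The input is a family $(g_e)_{e\in\mathcal E}$ of independent standard Gaussians, and $g^\alpha=\prod_eg_e^{\alpha_e}$.

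**Definition B.1.** For an integer $T\ge2$, set $\sigma=(2T)^{-q-6}$ and $\theta=\sigma N^{-1/4}$. Define

$$\Lambda_t(S)=\sum_{G\subseteq\mathcal E:\ |G|=t,\ \partial G=S}g^G,\qquad\Lambda(S)=\sum_{t=0}^T\theta^t\Lambda_t(S).$$

This is the multilinear part of pseudo-calibration for the planted distribution that picks a uniform $z\in\Gamma$ and adds $\theta\chi_e(z)$ to each $g_e$.

### B.2 Counting lists of edges

Fix $S\in\Gamma$ with $|\operatorname{supp}S|\le T$, and consider lists $(e_1,\dots,e_u)$ of edges with $u\le T$. The *pattern* of a list records one item for each of its $qu$ atoms. If the atom's site is in $\operatorname{supp}S$, it records that site. Otherwise it records the least $j$ such that $e_j$ uses the same site. There are at most $(2T)^{qu}$ patterns.

A pattern has one *node* for each site used by the list. A node $i$ has a type, a weight, and a set $F_i\subseteq[u]$ indexing the edges that use it. It is *pinned* if its site is in $\operatorname{supp}S$, and *free* otherwise. To specify a list with a given pattern, we choose a site for each free node, and an atom at node $i$ for each $j\in F_i$.

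A *relation* is a pair $(i,K)$ with $\emptyset\ne K\subseteq F_i$. A list *satisfies* it if $S+\sum_{j\in K}e_j$ is zero at the site of $i$.

**Lemma B.2** (Extension count). *Fix a pattern, disjoint sets $B,G\subseteq[u]$, and the edges $e_j$ for $j\in B$. Let $\mathrm{New}$ be the set of free nodes $i$ such that $F_i$ meets $G$ but not $B$. Let $R$ be a set of nodes, and for each $i\in R$ prescribe a relation $(i,K_i)$ with $K_i\subseteq B\cup G$ and $K_i\cap G\neq\emptyset$. The number of choices of $(e_j)_{j\in G}$ consistent with the pattern and these relations is at most*

$$N^{|G|/2}\exp\Big(\frac{w(\mathrm{New})-w(R)}2\Big).$$

*Proof.* Consider a node $i$ of type $\tau$ with $s=|F_i\cap G|\ge1$. Let $\nu,\rho\in\{0,1\}$ indicate whether $i\in\mathrm{New}$ and whether $i\in R$. Its site has to be chosen only if $\nu=1$, and a relation determines one of the $s$ atoms from the others. So there are at most $n_\tau^\nu b_\tau^{s-\rho}$ choices at $i$.

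We claim that there are at most $d_\tau^{(s+\nu-\rho)/2}$ choices.

- If $\nu=0$, use $b_\tau\le\sqrt{d_\tau}$.
- If $\nu=1$ and $s>\rho$, write $n_\tau b_\tau^{s-\rho}=d_\tau b_\tau^{s-\rho-1}$ and use the same inequality.
- If $\nu=s=\rho=1$, the relation says that an atom is zero, so there are no choices.

Now multiply over the nodes. Each edge has one atom of each type, so the factors $d_\tau^{s/2}$ multiply to $N^{|G|/2}$. ∎

**Corollary B.3.** *If $|\operatorname{supp}S|\le T$ and $s\ge1$, then*

$$\mathbb E\Big(\sum_{t=s}^T\theta^t\Lambda_t(S)\Big)^2\le2\big(\sigma^2(2T)^q\big)^s\exp(-h(S)/2).$$

*Proof.* The monomials $g^G$ are orthonormal. So the left side is $\sum_{t=s}^T\theta^{2t}\,\#\{G:|G|=t,\ \partial G=S\}$.

A list of $t$ edges with sum $S$ uses every site of $\operatorname{supp}S$ and satisfies $(i,F_i)$ at every node. Apply Lemma B.2 to the whole list, with $B=\emptyset$ and $R$ the set of all nodes. Then $w(R)-w(\mathrm{New})=h(S)$. Summing over patterns gives at most $(2T)^{qt}N^{t/2}\exp(-h(S)/2)$ lists. The resulting geometric series has ratio $\sigma^2(2T)^q\le1/2$. ∎

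## C Statement of the positivity theorem

**Theorem C.1.** *Let $\mathcal I\subseteq\Gamma$ have at most $2^T$ elements, each supported on at most $T$ sites. With probability at least $1-2^{-T}$,*

$$\big(\Lambda(S+S')\big)_{S,S'\in\mathcal I}\succeq-I .$$

The proof is in Appendix F. To use the theorem, define a linear functional on functions of $z\in\Gamma$ by

$$\tilde{\mathbb E}[\chi_S]=\frac{\Lambda(S)+\mathbf 1[S=0]}{\Lambda(0)+1}.$$

**Corollary C.2.** *Let $\mathcal I$ be as above. Let $z\mapsto x(z)$ map $\Gamma$ into the feasible set of a program, and suppose that every polynomial of degree at most $D$ in $x(z)$ lies in the span of $\{\chi_S:S\in\mathcal I\}$. With probability $1-o(1)$ as $T\to\infty$, we have $1\le\Lambda(0)+1\le3$, and $f\mapsto\tilde{\mathbb E}[f(x(z))]$ is a degree $2D$ pseudo-expectation.*

*Proof.* Corollary B.3 gives $\mathbb E(\Lambda(0)-1)^2=o(1)$, which proves the first claim. Clearly $\tilde{\mathbb E}[1]=1$. Every multiple of a constraint is the zero function of $z$. Finally, if $f=\sum_{S\in\mathcal I}f_S\chi_S$, then Theorem C.1 gives

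$$(\Lambda(0)+1)\,\tilde{\mathbb E}[f^2]=\sum_{S,S'}f_Sf_{S'}\Lambda(S+S')+\sum_Sf_S^2\ge0.\qquad∎$$

## D Application: Tensor PCA

*Proof of Theorem 3.2.* Let $D=\lceil n^{\varepsilon/(q+7)}\rceil$ and $T=\lceil D\log_2(2n)\rceil$. We may assume $D\ge q$.

**Feasibility.** Choose disjoint sets $I_1,\dots,I_q\subseteq[n]$ of size $n'=\lfloor n/q\rfloor$. Let $I_\tau$ be the sites of type $\tau$, with $b_\tau=1$. Edges correspond to elements of $I_1\times\dots\times I_q$, so $N=(n')^q$. Let $g_e$ be the corresponding entry of $Y$.

Set $x_i(z)=(-1)^{z_i}/\sqrt{qn'}$ for each site $i$, and set the other coordinates to zero. This is a unit vector. Let $\mathcal I$ consist of the elements supported on at most $D$ sites. Then $|\mathcal I|\le(2n)^D\le2^T$, so Corollary C.2 applies.

**Objective value.** For an edge $e$, write $\Lambda(e)=\theta g_e+\delta_e$. Here $\delta_e$ collects the terms with $t\ge2$. Since $h(e)=\log N$, Corollary B.3 gives

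$$\mathbb E\,\delta_e^2\le2\sigma^4(2T)^{2q}N^{-1/2}=2(2T)^{-12}\theta^2 .$$

So with high probability $\sum_e\delta_e^2=o(\theta^2N)$ and $\sum_eg_e^2=(1+o(1))N$. By Cauchy–Schwarz, $\sum_eg_e\Lambda(e)\ge\theta N/2$. The entries in $I_1\times\dots\times I_q$ therefore contribute at least $n^{-q/2}\theta N/6$ to $\tilde{\mathbb E}\langle Y,x^{\otimes q}\rangle$.

The other entries of $Y$ are independent of $g$. Given $g$, their contribution is a centered Gaussian with variance at most

$$\sum_{i_1,\dots,i_q}\big(\tilde{\mathbb E}[x_{i_1}\cdots x_{i_q}]\big)^2\le\sum_{i_1,\dots,i_q}\tilde{\mathbb E}[x_{i_1}^2\cdots x_{i_q}^2]=1 .$$

With high probability, the SoS value is thus at least

$$\frac{\sigma N^{3/4}}{6n^{q/2}}-\log n=\Omega_q\Big(\frac{n^{q/4}}{(D\log n)^{q+6}}\Big)-\log n .$$

This exceeds $n^{q/4-\varepsilon}$ for large $n$. ∎

## E Application: Sparse PCA

*Proof of Theorem 3.1.* Let $D=\lceil d^{A\varepsilon/80}\rceil$, $T=\lceil D\log_2(2d)\rceil$ and $\kappa=\min(k,\sqrt d)$. Let $b=2^r$ be the largest power of two that is at most $\min(k,d/k)$. Put $d'=kb$, so that $\kappa^2/2\le d'\le d$.

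**Feasibility.** Take $q=2$, with $(n_1,b_1)=(m,1)$ and $(n_2,b_2)=(k,b)$. Then $N=md'$ and $\sigma=(2T)^{-8}$. The sites of type 1 are the samples. The sites of type 2 are $k$ disjoint blocks of $b$ coordinates. We index the coordinates in block $i$ by pairs $(i,\xi)$ with $\xi\in\mathbb F_2^r$.

For each block $i$, write $z_i=(s_i,\xi_i)$ and set

$$x_{(i,\xi)}(z)=(-1)^{s_i}\mathbf 1[\xi=\xi_i].$$

Set the coordinates outside the blocks to zero. Then $x(z)$ has exactly one nonzero entry in each block, and it is feasible. Let $\mathcal I$ consist of the elements supported on at most $D$ sites, all of type 2. Then $|\mathcal I|\le(2kb)^D\le2^T$. Each coordinate of $x$ depends on at most one site, so the span condition of Corollary C.2 holds.

An edge consists of a sample $\ell$ and an atom $p=(1,\omega)$ at some block $i$. Define its input by the Hadamard transform

$$g_{\ell,p}=b^{-1/2}\sum_\xi(-1)^{\omega\cdot\xi}\,v_\ell(i,\xi).$$

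This change of basis is orthogonal, so the $g_{\ell,p}$ are independent standard Gaussians. Hence Corollary C.2 applies.

**Objective value.** By Fourier inversion, block $i$ contributes $b^{-1/2}\sum_{p\text{ at }i}g_{\ell,p}\chi_p(z)$ to $\langle v_\ell,x(z)\rangle$. Let $P$ be the set of ordered pairs of atoms at different blocks, so $|P|=d'(d'-b)\ge d'^2/2$. Put $W_{pp'}=\sum_\ell g_{\ell,p}g_{\ell,p'}$. Two distinct coordinates in the same block have product zero, and so

$$\frac1k\sum_\ell\langle v_\ell,x\rangle^2=\frac1k\sum_{j}\Big(\sum_\ell v_\ell(j)^2\Big)x_j^2+\frac1{d'}\sum_{(p,p')\in P}W_{pp'}\,\chi_{p+p'} .\tag{E.1}$$

A chi-squared variable with $m$ degrees of freedom is below $m-2\sqrt{my}$ with probability at most $\exp(-y)$ [14, Lemma 1]. Take $y=2\log d$ and a union bound over $j$. Since $\tilde{\mathbb E}[x_j^2]\ge0$ and $\sum_j\tilde{\mathbb E}[x_j^2]=k$, with high probability the first term of (E.1) has pseudo-expectation at least $m-\sqrt{8m\log d}$.

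For the second term, let $(p,p')\in P$. Then $\Lambda_0(p+p')=\Lambda_1(p+p')=0$ and $\Lambda_2(p+p')=W_{pp'}$. Write $\Lambda(p+p')=\theta^2W_{pp'}+\delta_{pp'}$. Since $h(p+p')=2\log d'$, Corollary B.3 with $s=3$ gives

$$\mathbb E\,\delta_{pp'}^2\le2\sigma^6(2T)^6/d'=2(2T)^{-10}\theta^4m .$$

So with high probability $\sum_P\delta_{pp'}^2=o(\theta^4m|P|)$.

Next, $\mathbb EW_{pp'}^2=m$ and $\mathbb EW_{pp'}^4=3m(m+2)\le9m^2$. Pairs with no common atom give independent variables, and each pair shares an atom with at most $4d'$ pairs. Thus $\sum_PW_{pp'}^2$ has variance at most $36m^2d'|P|$. Since $d'\to\infty$, the sum is $(1+o(1))m|P|$ with high probability, uniformly in $m$.

By Cauchy–Schwarz, $\sum_PW_{pp'}\Lambda(p+p')\ge\theta^2m|P|/2$. The second term of (E.1) therefore has pseudo-expectation at least

$$\frac{\theta^2m|P|}{6d'}\ge\frac{\sigma^2\sqrt{md'}}{12}\ge\frac{\sigma^2\kappa\sqrt m}{17}.$$

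Altogether, the SoS value is at least

$$m+\sqrt m\,\Big(\frac{\kappa}{17(2T)^{16}}-\sqrt{8\log d}\Big).$$

We have $\kappa\ge d^{A/2}$, so $T^{16}=O(\kappa^{2\varepsilon/5}\log^{16}d)$. For large $d$, the bracket thus exceeds $\kappa^{1-\varepsilon/2}$. The two hypotheses on $m$ give $\lambda\sqrt m\le\kappa^{1-\varepsilon/2}$. Hence the value is at least $m+m\lambda$. ∎

## F Proof of the positivity theorem

### F.1 An exact factorization

In this subsection, $\Gamma$ may be any finite vector space over $\mathbb F_2$, $\mathcal E$ any subset of it, and $h:\Gamma\to\mathbb R$ any function. Introduce formal variables $(a_e)_{e\in\mathcal E}$ and the matrix

$$M[S,U]=\sum_{G\subseteq\mathcal E:\ \partial G=S+U}a^G\qquad(S,U\in\Gamma).$$

Call a square matrix $X$, indexed by a subset of $\Gamma$, *triangular* if

$$X[S,U]=0\ \text{ when }h(S)<h(U),\qquad X[S,U]=X[U,S]\ \text{ when }h(S)=h(U).$$

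Let $\eta(y)$ be $0$, $\frac12$ or $1$ according as $y<0$, $y=0$ or $y>0$.

**Lemma F.1.** *Let $Q$ be a symmetric matrix of formal power series with constant term $I$. There is a unique triangular matrix $L$ of formal power series with constant term $I$ such that $Q=LL^\top$.*

*Proof.* Write $L_\alpha$ for the coefficient of $a^\alpha$. For $\alpha\ne0$, the equation reads

$$L_\alpha+L_\alpha^\top=Q_\alpha-\sum_{\beta+\gamma=\alpha,\ \beta,\gamma\ne0}L_\beta L_\gamma^\top .$$

The right side is symmetric and involves only coefficients of $L$ of lower degree. The unique triangular solution multiplies its $(S,U)$ entry by $\eta(h(S)-h(U))$. ∎

We call $L$ the *factor* of $Q$. From now on, $L$ is the factor of $M$. By induction, $L_\alpha[S,U]=0$ unless $U=S+\partial\alpha$. So the recursion is scalar. With $c_\alpha(S)=L_\alpha[S,S+\partial\alpha]$, it reads

$$c_\alpha(S)=\eta\big(h(S)-h(S+\partial\alpha)\big)\Big(\mathbf 1\big[\alpha\in\{0,1\}^{\mathcal E}\big]-\sum_{\beta+\gamma=\alpha,\ \beta,\gamma\ne0}c_\beta(S)\,c_\gamma(S+\partial\alpha)\Big).\tag{F.1}$$

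A *word* for $\alpha$ is a sequence $\pi=(\pi_1,\dots,\pi_t)$ in which each $e$ occurs $\alpha_e$ times. Its *walk* from $S$ is the sequence $S_s=S+\pi_1+\dots+\pi_s$ for $0\le s\le t$.

**Lemma F.2** (Walk expansion). *If $|\alpha|=t\ge1$, then*

$$c_\alpha(S)=\sum_{\pi\text{ a word for }\alpha}\psi_\pi\big(h(S_0),\dots,h(S_t)\big).$$

*The function $\psi_\pi$ is determined by which letters of $\pi$ are equal, and $|\psi_\pi|\le t!$. In particular, $|c_\alpha(S)|\le(t!)^2$.*

*Proof.* Define $\psi_\pi(y_0,\dots,y_t)$ recursively as

$$\eta(y_0-y_t)\Big(\frac{\mathbf 1[\pi\text{ has distinct letters}]}{t!}-\sum_{s=1}^{t-1}\psi_{\pi_1\dots\pi_s}(y_0,\dots,y_s)\,\psi_{\pi_t\dots\pi_{s+1}}(y_t,\dots,y_s)\Big).$$

A word for $\alpha$ with a cut point is the same as a word for some $\beta\neq0$ followed by a reversed word for $\gamma=\alpha-\beta\ne0$. So summing over $\pi$ reproduces (F.1). By induction, $|\psi_\pi|\le1+\sum_{s=1}^{t-1}s!(t-s)!\le1+(t-1)(t-1)!\le t!$. ∎

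### F.2 Locality

Consider the special case $\Gamma=\mathbb F_2^u$, with $\mathcal E$ the standard basis and an arbitrary height function $H$. Identify vectors with subsets of $[u]$, so that $M[V,V']=a^{V\triangle V'}$. In this case we write $c_\alpha[H]$ for $c_\alpha(\emptyset)$. Adding a constant to $H$ does not change it.

The special case determines the general one. If $\alpha$ is supported on distinct edges $e_1,\dots,e_u$, then Lemma F.2 gives

$$c_\alpha(S)=c_\alpha[H],\qquad\text{where }H(V)=h\Big(S+\sum_{j\in V}e_j\Big).\tag{F.2}$$

The next lemma accounts for all the cancellation we need.

**Lemma F.3** (Locality). *Let $B\subseteq[u]$. Suppose that $H(V\cup G)>H(V)$ for every $V\subseteq B$ and every nonempty $G\subseteq[u]\setminus B$. Then $c_\alpha[H]=0$ unless $\alpha$ is supported in $B$.*

*Proof.* Split the indices into the subsets of $B$ and the remaining sets $V\cup G$. For $V,V'\subseteq B$, we have $M[V\cup G,V']=a^GM[V,V']$. Let $C[V\cup G,V]=a^G$, with all other entries of $C$ zero. Then

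$$M=\begin{pmatrix}M_B&M_BC^\top\\CM_B&CM_BC^\top+M'\end{pmatrix}$$

for some symmetric $M'$ with constant term $I$. Let $L_B$ and $L'$ be the factors of $M_B$ and $M'$. The matrix

$$\begin{pmatrix}L_B&0\\CL_B&L'\end{pmatrix}$$

has constant term $I$, and its product with its transpose is $M$. It is also triangular, because $(CL_B)[V\cup G,V']=a^GL_B[V,V']$ can be nonzero only when $H(V\cup G)>H(V)\ge H(V')$.

By uniqueness, this matrix is $L$. Its row $\emptyset$ involves only the variables $a_j$ with $j\in B$. ∎

### F.3 Decay of the factor

We return to the model of Appendix B. Let $X_t=\theta^t\sum_{|\alpha|=t}g^\alpha L_\alpha$. This is the degree $t$ part of $L$, evaluated at $a=\theta g$.

**Lemma F.4.** *If $|\operatorname{supp}S|\le T$ and $1\le t\le T$, then $\mathbb E\sum_{U\in\Gamma}X_t[S,U]^2\le64^{-t}$.*

*Proof.* The left side is at most

$$\theta^{2t}\sum_{|\alpha|=|\beta|=t}|c_\alpha(S)c_\beta(S)|\;\mathbb E\,g^{\alpha+\beta}.\tag{F.3}$$

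By Lemma F.2, each summand is at most $(t!)^4(2t-1)!!\le T^{5t}$. It remains to count the nonzero summands.

In a nonzero summand, every entry of $\alpha+\beta$ is even. So its support can be listed as $e_1,\dots,e_u$ with $u\le t$. Regard $\alpha$ and $\beta$ as elements of $\mathbb N^u$ whose sum has full support. Fix $u$, $\alpha$, $\beta$ and the pattern of the list. The number of choices for these is at most

$$t\cdot T^{2t}(2T)^{qt}\le(2T)^{(q+2)t}.$$

Let $Z$ be any set of relations for this pattern, whether or not it arises from a list. Say that a node $i$ *vanishes at* $V\subseteq[u]$ if either $(i,V\cap F_i)\in Z$, or $i$ is free and $V\cap F_i=\emptyset$. Define

$$H_Z(V)=-w(\{i:i\text{ vanishes at }V\}),\qquad f(Z)=c_\alpha[H_Z]\,c_\beta[H_Z].$$

If $Z$ is the set of all relations satisfied by a list, then $H_Z(V)$ differs from $h(S+\sum_{j\in V}e_j)$ by a constant. So (F.2) gives $c_\alpha(S)c_\beta(S)=f(Z)$.

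Call $Z$ *minimal* if $f(Z)\ne0$ and $f$ is zero on every proper subset of $Z$. Every list that gives a nonzero summand satisfies all the relations in some minimal set. We count these lists in two steps.

**Step 1: there are at most $(t!)^24^{qt}$ minimal sets.** By Lemma F.2, $f=\sum_{\pi,\pi'}f_{\pi,\pi'}$, where $\pi$ and $\pi'$ range over the words for $\alpha$ and $\beta$. The value $f_{\pi,\pi'}(Z)$ depends only on $Z\cap Q_{\pi,\pi'}$, where $Q_{\pi,\pi'}$ is the set of relations $(i,V\cap F_i)$ with $V$ on one of the two walks. Both walks start at $\emptyset$, and each step changes $V\cap F_i$ for exactly $q$ nodes. Hence $|Q_{\pi,\pi'}|\le2qt$.

If $Z$ is minimal, then

$$\sum_{Z'\subseteq Z}(-1)^{|Z\setminus Z'|}f(Z')=f(Z)\ne0 .$$

The same alternating sum of $f_{\pi,\pi'}$ is zero unless $Z\subseteq Q_{\pi,\pi'}$. So $Z$ is a subset of one of at most $(t!)^2$ sets, each of size at most $2qt$.

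**Step 2: if $f(Z)\ne0$, then at most $N^{u/2}$ lists satisfy all the relations in $Z$.** We choose the edges in batches. Suppose that those indexed by $B\ne[u]$ have been chosen, starting from $B=\emptyset$. One of $\alpha,\beta$ is not supported in $B$. By Lemma F.3, there are $V\subseteq B$ and a nonempty $G\subseteq[u]\setminus B$ with

$$H_Z(V\cup G)\le H_Z(V).$$

We fix such $V$ and $G$ as a function of $Z$ and $B$, independently of the list.

Let $R$ be the set of nodes $i$ that vanish at $V\cup G$ and have $F_i\cap G\ne\emptyset$. Each of them supplies a relation $(i,(V\cup G)\cap F_i)\in Z$ of the form required in Lemma B.2. Nodes with $F_i\cap G=\emptyset$ contribute equally to the two heights, and every node of $\mathrm{New}$ vanishes at $V$. Since weights are nonnegative,

$$0\le H_Z(V)-H_Z(V\cup G)\le w(R)-w(\mathrm{New}).$$

By Lemma B.2, there are at most $N^{|G|/2}$ choices for the edges indexed by $G$. Replace $B$ by $B\cup G$ and repeat. The batches partition $[u]$, which proves Step 2.

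Combining these counts, and using $u\le t$ and $4\le2T$, we bound (F.3) by

$$\Big(\theta^2\sqrt N\cdot T^5\cdot(2T)^{q+2}\cdot T^24^q\Big)^t\le\big(\sigma^2(2T)^{2q+9}\big)^t=(2T)^{-3t}\le64^{-t}.\qquad∎$$

### F.4 Bounding the truncation error

*Proof of Theorem C.1.* Restrict each $X_t$ to the rows in $\mathcal I$, keeping all its columns, and let $X=\sum_{t=0}^TX_t$. Take the terms of degree at most $T$ in the identity $M=LL^\top$ and evaluate them at $a=\theta g$. This gives

$$\big(\Lambda(S+S')\big)_{S,S'\in\mathcal I}=\sum_{s+t\le T}X_sX_t^\top=XX^\top-\Delta,\qquad\Delta=\sum_{\substack{1\le s,t\le T\\s+t>T}}X_sX_t^\top .$$

By Lemma F.4, $\mathbb E\|X_t\|_F^2\le2^T64^{-t}$. By Cauchy–Schwarz,

$$\mathbb E\|\Delta\|_F\le\sum_{\substack{1\le s,t\le T\\s+t>T}}2^T8^{-s-t}\le T^2\,2^T\,8^{-T-1}\le2^{-T}.$$

By Markov's inequality, $\|\Delta\|_F\le1$ with probability at least $1-2^{-T}$. On this event, $XX^\top-\Delta\succeq-I$. ∎
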